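# Tuning-Free Anytime Network Optimization via Smooth Exact Penalty Functions and Vanishing Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies networks of agents that minimize a separable nonconvex cost subject to nonlinear, locally coupled equality and inequality constraints. Gradient dynamics of smooth exact penalty functions solve such problems in a distributed way, provided that a penalty weight and an estimation timescale lie below thresholds that depend on the whole network. They may also violate the constraints during the transient. We design a first-order distributed dynamics that has no problem-dependent parameter, keeps any initially strict inequalities strict at all times, and keeps the other constraints within prescribed tolerances. Under compactness and a Mangasarian–Fromovitz-type condition, every trajectory approaches the set of Karush–Kuhn–Tucker points. If the active gradients are independent at the limit points, all feedback gains stay bounded, although the barrier that enforces feasibility vanishes. Convergence is then to a single point for analytic data, and it is exponential under second-order sufficiency, without strict complementarity. The design rests on one scalar per agent, which stores and diffuses the energy dissipated by the gradient flow.

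## I. Introduction

In power, communication and transportation networks, the state of an optimization algorithm is often applied to the plant while the algorithm runs. Such an algorithm should respect the physical limits at every instant and use moderate gains. It should also need only local information, both to run and to be tuned. These requirements pull against each other when the problem is nonconvex. Barriers give feasibility, but their gains blow up at an optimizer on the boundary. Exact penalties have finite gains, but they allow violations, and their weights depend on global data. This paper shows that the three requirements can be met together.

*Literature review:* Our starting point is the work of Srivastava and Cortés [1], who distribute the gradient flow of the smooth exact penalty function of [2], [3] by coupling it with a linear-equation solver. Their main result [1, Theorem VI.1 and Proposition VI.2] gives asymptotic stability if the solver is sufficiently fast. The required speed and the admissible penalty weight depend on extrema of network-wide quantities. Each agent stores four scalars for every constraint in the network and evaluates second derivatives. No rate is given, and feasibility can fail even for the centralized flow [1, Proposition II.3]. Distributed selection of the timescale and constraint satisfaction are left there as open problems.

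Ren, Wang, Su and Shi [4] recently obtained exponential convergence for nonconvex problems with equality constraints. Their result also needs a sufficiently strong timescale separation, and it is local unless further regularity is assumed. The discrete-time nonconvex methods [5], [6] adjust network-wide penalty parameters and meet the coupling constraints only in the limit.

Among anytime methods, the safe gradient flow [7] covers nonconvex problems but solves a centralized quadratic program at every instant. The distributed anytime algorithms [8]–[11] rely on convexity and on local subproblems. A fixed barrier gives an approximate solution [12]. The annealed barrier flow of [13] is exact under second-order sufficiency and a separation of three timescales, but the stiffness of its barrier is unbounded.

Several of our ingredients are classical. We use the augmented Lagrangian of [14] and its primal-dual flow, cf. [15]. Automatic adjustment of the penalty weight goes back at least to [2], and decentralized gain adaptation appears in [16]. Our storage variable is related to the normalizing signals of adaptive control [17] and to dynamic event triggering [18]. The barrier resembles a funnel controller [19], and barrier weights tied to a residual are used in centralized feasible interior-point methods [20].

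*Statement of contributions:* We treat the problem class of [1]. Our first contribution is a distributed dynamics that uses only first derivatives, one extra scalar per agent and two per constraint. It obeys a dissipation inequality with universal constants. From this inequality we obtain anytime feasibility and global convergence to the Karush–Kuhn–Tucker (KKT) set, with no condition on timescales or initial weights and without linear independence of the constraint gradients.

Our second contribution is to show that, under linear independence, the storage variable of every agent dominates the residual of the entire network. As a result, purely local tests find finite penalty gains, and the barrier keeps a bounded stiffness as it disappears.

Our third contribution consists of convergence rates and the stability of strict local minimizers. The main result is Theorem VI.1. To our knowledge, no earlier distributed dynamics for nonconvex coupled constraints combines anytime feasibility with exact convergence at bounded gains, even when global tuning is allowed.

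## II. Preliminaries

*Notation:* We write $\|\cdot\|$ for the Euclidean and induced norms, a prime for transposition, and $\mathbf 1$ for the vector of ones. We set $[s]_+=\max\{s,0\}$ and $\operatorname{sat}(s)=\max\{-1,\min\{1,s\}\}$. The columns of $\nabla c$ are the gradients of the components of $c$. The letter $C$ denotes a positive constant that is independent of time and may change from line to line. Differential inequalities for locally Lipschitz functions of time hold almost everywhere.

*Graph theory:* Consider a connected undirected graph on $\{1,\dots,n\}$ with neighbor sets $\mathcal N_i$. We use the weighted Laplacian
$$(\mathcal Lz)_i=\sum_{l\in\mathcal N_i}\frac{z_i-z_l}{2\max\{|\mathcal N_i|,|\mathcal N_l|\}} .$$
It is symmetric, $\mathcal L\mathbf 1=0$, and $0\preceq\mathcal L\preceq I$ by Gershgorin's theorem. For $t>0$, the matrix $e^{-t\mathcal L}$ is doubly stochastic with positive entries.

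*Constrained optimization:* Consider
$$\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0, \tag{1}$$
where $f$, $g=(g_1,\dots,g_m)$ and $h=(h_1,\dots,h_p)$ are twice continuously differentiable. Let $c=(g;h)$, and let $\mathcal I$ and $\mathcal J$ index its inequality and equality components. Put $\Lambda=\mathbb R^m_{\ge0}\times\mathbb R^p$ and $L(x,\nu)=f(x)+\nu'c(x)$. A pair $(x,\nu)\in\mathbb R^d\times\Lambda$ is a KKT pair, and $x$ is a KKT point, if the residual
$$\mathcal R(x,\nu)=\|\nabla_xL(x,\nu)\|+\|[g(x)]_+\|+\|h(x)\|+\sum_{j\in\mathcal I}|\nu_jc_j(x)| \tag{2}$$
vanishes. We use three regularity conditions.

- The *linear independence constraint qualification* (LICQ) holds at a feasible $x$ if the vectors $\nabla c_j(x)$ with $c_j(x)=0$ are linearly independent.
- The *signed constraint qualification* (SCQ) holds at $x\in\mathbb R^d$ if no nonzero $\nu\in\Lambda$ satisfies both $\nabla c(x)\nu=0$ and $\nu_jc_j(x)\ge0$ for all $j$.
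- The *second-order sufficient condition* (SOSC) holds at a KKT pair $(x,\nu)$ if $\zeta'\nabla_x^2L(x,\nu)\zeta>0$ for all $\zeta\neq0$ such that $\nabla c_j(x)'\zeta=0$ when $j\in\mathcal J$ or $\nu_j>0$, and $\nabla c_j(x)'\zeta\le0$ for the remaining active constraints.

At feasible points, SCQ is the Mangasarian–Fromovitz condition, and it follows from LICQ. The set where SCQ holds is open, as one sees by normalizing $\nu$ and passing to the limit.

The extended Mangasarian–Fromovitz condition of [1], [3] asks that $\nabla h$ have full column rank and that some $\zeta$ satisfy $\nabla h'\zeta=0$ and $\nabla g_j'\zeta<0$ whenever $g_j\ge0$. Multiplying $\nabla c\,\nu=0$ by $\zeta'$ shows that it implies SCQ.

The following two known results are used for the rates.

**Proposition II.1** *(Local error bound [21], [22, Proposition 1.43]):* Let LICQ and SOSC hold at a KKT pair $(x^*,\nu^*)$. For all $(x,\nu)\in\mathbb R^d\times\Lambda$ near it, with the minimum taken componentwise,
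$$\|x-x^*\|+\|\nu-\nu^*\|\le C\big(\|\nabla_xL(x,\nu)\|+\|h(x)\|+\|\min\{\nu_{\mathcal I},-g(x)\}\|\big). \tag{3}$$

**Proposition II.2** *(Łojasiewicz inequality [23, Theorem 3.1]):* Let $F$ be continuously differentiable and subanalytic near a critical point $w^*$. There is $\vartheta\in[1/2,1)$ such that $|F(w)-F(w^*)|^\vartheta\le C\|\nabla F(w)\|$ near $w^*$.

*Continuously differentiable exact penalty functions:* Given $\mu\in\mathbb R^{m+p}$ and weights $\epsilon_j>0$, let
$$a_j=\begin{cases}\max\{c_j(x)/\epsilon_j,\,-\mu_j\}, & j\in\mathcal I,\\ c_j(x)/\epsilon_j, & j\in\mathcal J,\end{cases}\qquad \hat\nu=\mu+a\in\Lambda . \tag{4}$$
The augmented Lagrangian of [14] is
$$A(x,\mu,\epsilon)=f(x)+\sum_j\frac{\epsilon_j}{2}\big(\hat\nu_j^2-\mu_j^2\big). \tag{5}$$
It is continuously differentiable, with
$$\nabla_xA=\nabla_xL(x,\hat\nu),\qquad \partial_{\mu_j}A=\epsilon_ja_j,\qquad \partial_{\epsilon_j}A=-a_j^2/2 . \tag{6}$$

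Let $G=\operatorname{diag}(g;0)$. The multiplier function of [2], [3] is
$$\lambda(x)=-N(x)^{-1}\nabla c(x)'\nabla f(x),\qquad N(x)=\nabla c(x)'\nabla c(x)+G(x)^2 . \tag{7}$$
It is continuously differentiable on the open set where $N\succ0$, which contains every feasible point satisfying LICQ. On this set, for every $\nu$,
$$N(x)\big(\nu-\lambda(x)\big)=\nabla c(x)'\nabla_xL(x,\nu)+G(x)^2\nu . \tag{8}$$
In particular, $\nu=\lambda(x)$ at KKT pairs in this set. The exact penalty function of [1] is $A(x,\lambda(x),\epsilon)$ with equal weights. Our agents never solve the linear system (7), and $\lambda$ enters only the analysis.

## III. Problem Statement

Consider $n$ agents on a connected undirected graph. Agent $i$ controls a block $x_i$ of $x$, and the cost in (1) is $f(x)=\sum_if_i(x_i)$. As in [1], each constraint $j$ has a *corresponding agent* $o(j)$, and $c_j$ depends only on the variables of $o(j)$ and its neighbors. No convexity is assumed.

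We select a set $\mathcal H\subset\mathcal I$ of *hard* constraints, which hold strictly at the initial point and must never be violated. Let
$$\mathcal S=\{x : c_j(x)\le0\ \text{ for all } j\in\mathcal H\}.$$
The other constraints may be violated initially. We seek a distributed dynamics that keeps $x(t)$ in $\mathcal S$, converges to the KKT set with bounded gains, and needs no problem-dependent parameter.

**Remark 1** *(Tolerances):* To limit the violation of $h_k=0$, pick any $\eta>|h_k(x(0))|$ and add the hard constraints $\pm h_k-\eta\le0$. For an inequality outside $\mathcal H$, add $g_j-\eta\le0$ with $\eta>[g_j(x(0))]_+$. The new constraints are inactive on the feasible set, so they do not affect KKT points, LICQ or SOSC. They also preserve SCQ. Indeed, in the definition of SCQ, a new constraint can carry a nonzero multiplier only where the original one is violated. Its contribution then has the same sign as that of the original multiplier, and the two can be merged without cancellation. •

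**Remark 2** *(Alternative approaches):* One can avoid tuning by driving the weights $\epsilon_j$ to zero, but the gains $1/\epsilon_j$ then diverge. A barrier method has the same defect. If the force $w(t)/|c_j|$ of a logarithmic barrier tends to a positive multiplier while $c_j\to0$, then its stiffness $w(t)/c_j^2$ tends to infinity. In our design the multiplier estimate supplies the steady-state force, and the barrier supplies only a force of the size of the residual. •

## IV. Penalty-Barrier Dynamics with Locally Adapted Weights

### A. Algorithm design

Besides $x_i$, agent $i$ holds a scalar $z_i>0$. For each constraint $j$ with $o(j)=i$, it also holds a multiplier estimate $\mu_j$ and a weight $\epsilon_j>0$. Let $k_j$ be the number of constraints whose corresponding agent is $o(j)$. With $a_j$ as in (4), define
$$\begin{aligned}
\delta_j&=\frac{z_{o(j)}}{\sqrt{k_j}}, &
b_j&=\begin{cases}\delta_j\Big[\dfrac{\epsilon_j\delta_j}{-c_j(x)}-1\Big]_+, & j\in\mathcal H,\\ 0, & j\notin\mathcal H,\end{cases}\\
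\nu_j&=\mu_j+a_j+b_j, & q_j&=|a_j|+b_j,\\
\chi_j&=\mu_j^2+80\,\frac{q_j^2}{\delta_j^2}, & \theta_j&=1-\frac{1}{\max\{1,\epsilon_j\chi_j\}} .
\end{aligned} \tag{9}$$
Here $b_j$ is a barrier force that acts when $-c_j<\epsilon_j\delta_j$, and $q_j$ is the local residual. The dynamics is
$$\begin{aligned}
\dot x_i&=v_i:=-\nabla f_i(x_i)-\sum_j\nu_j\nabla_{x_i}c_j(x),\\
\dot\mu_j&=\operatorname{sat}(\nu_j-\mu_j),\\
\dot\epsilon_j&=-\theta_j\epsilon_j,\\
2\dot z_i&=-z_i-(\mathcal Lz)_i+u_i,\qquad u_i:=\min\{1,\|v_i\|\}.
\end{aligned} \tag{10}$$
Thus $z$ stores and diffuses the recent speed of the agents. The weight $\epsilon_j$ decreases only if $\mu_j$ is large or $q_j$ is large relative to the local storage.

The vector field is locally Lipschitz on the open set where $\epsilon>0$, $z>0$ and $c_j(x)<0$ for $j\in\mathcal H$. By a *solution* we mean a maximal solution in this open set that starts in
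$$\mathcal X=\big\{(x,\mu,\epsilon,z): c_j(x)<0\ (j\in\mathcal H),\ \mu\in\Lambda,\ \epsilon\in(0,1]^{m+p},\ z\in(0,1]^n\big\}.$$
Anytime feasibility therefore means that solutions exist for all $t\ge0$.

**Remark 3** *(Distributed implementation):* Agents send $(x_i,z_i)$ to their neighbors. Agent $o(j)$ evaluates (9) and returns $\nu_j\nabla_{x_l}c_j$ to each neighbor $l$. All messages travel along single edges, and memory and communication per agent do not depend on the network size. As a function of the state, $v_i$ involves 2-hop neighbors, as in [1]. •

Let $\phi(\sigma)=\sigma-1-\log\sigma$ on $(0,1]$ and $\phi(\sigma)=0$ for $\sigma>1$. For $j\in\mathcal H$, put $\sigma_j=-c_j/(\epsilon_j\delta_j)$ and $B_j=\epsilon_j\delta_j^2\phi(\sigma_j)$. The function $B_j$ is continuously differentiable in $(c_j,\epsilon_j,\delta_j)$. Where $\sigma_j<1$, we have $b_j=\delta_j(1/\sigma_j-1)$ and
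$$\partial_{\epsilon_j}B_j=-\delta_j^2\log\sigma_j,\qquad \partial_{\delta_j}B_j=\epsilon_j\delta_j(\sigma_j-1-2\log\sigma_j).$$
Since $1-\sigma\le-\log\sigma\le1/\sigma-1$, it follows that, for all $\sigma_j>0$,
$$\partial_{c_j}B_j=b_j,\quad \partial_{\epsilon_j}B_j\ge0,\quad 0\le\partial_{\delta_j}B_j\le2\epsilon_jb_j,\quad 0\le B_j\le\epsilon_j\delta_jb_j. \tag{11}$$
Hence $v=-\nabla_xL(x,\nu)=-\nabla_x\Phi$, where $\Phi=A+\sum_{j\in\mathcal H}B_j$.

The *gain* $K_j$ of constraint $j$ is the right derivative of $\nu_j$ with respect to $c_j$. It satisfies
$$0\le K_j\le\epsilon_j^{-1}\big(1+(1+b_j/\delta_j)^2\big). \tag{12}$$
Away from the switching points in (4) and (9), the Hessian of $\Phi$ in $x$ is $\nabla_x^2L(x,\nu)+\sum_jK_j\nabla c_j\nabla c_j'$. The gains therefore measure the stiffness of the primal flow.

Finally, $0\le\theta_j<1$, and $(1-\theta_j)\epsilon_j\chi_j\le1$ gives
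$$(1-\theta_j)\epsilon_j\mu_j^2\le1,\qquad (1-\theta_j)\epsilon_jq_j^2\le\delta_j^2/80 . \tag{13}$$

### B. Dissipation properties

**Proposition IV.1** *(Elementary bounds):* The following hold on $\mathcal X$.

(a) $\epsilon_j|a_j|\le|c_j|$. Moreover, $c_j=\epsilon_ja_j$ if $j\in\mathcal J$, $c_j\ge0$, or $\hat\nu_j\ne0$.

(b) $b_j|c_j|\le\epsilon_j\delta_j^2$ and $\nu_jc_j\ge-\epsilon_j(\mu_j^2/4+\delta_j^2)$.

(c) $|\hat\nu_j|\le|\nu_j|$, and $|\nu_j-\mu_j|\le q_j\le\min\{|\nu_j|+|\mu_j|,\ |\nu_j-\mu_j|+2\delta_j\}$.

(d) Solutions stay in $\mathcal X$. They satisfy $\epsilon_j(t)\ge e^{-t}\epsilon_j(0)$, $z_i(t)\ge e^{-t/2}\min_lz_l(0)$, $|\dot\delta_j|\le1$, and $\epsilon_j\mu_j^2\le\max\{6,\epsilon_j(0)\mu_j(0)^2\}$.

*Proof:* If $c_j\neq\epsilon_ja_j$, then $j\in\mathcal I$, $a_j=-\mu_j$ and $c_j<-\epsilon_j\mu_j\le0$. This gives (a).

The first bound in (b) is immediate from (9). By (a), $\hat\nu_jc_j=\epsilon_j(\mu_j+a_j)a_j\ge-\epsilon_j\mu_j^2/4$, which gives the second.

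For (c), note that $|\nu_j|=|\hat\nu_j|+b_j$, $a_j=\hat\nu_j-\mu_j$ and $\nu_j-\mu_j=a_j+b_j$. If $b_j=0$, then $q_j=|\nu_j-\mu_j|$. If $b_j>0$, then $|a_j|\le|c_j|/\epsilon_j<\delta_j$, and $q_j\le|\nu_j-\mu_j|+2|a_j|$.

For (d), the inequality $\nu_j\ge0$ for $j\in\mathcal I$ keeps $\mu$ in $\Lambda$. The bounds on $\epsilon_j$ follow from $0\le\theta_j<1$. Those on $z$ follow from $0\le u_i\le1$ and
$$z(t)=e^{-(t-s)(I+\mathcal L)/2}z(s)+\frac12\int_s^te^{-(t-\tau)(I+\mathcal L)/2}u(\tau)\,d\tau . \tag{14}$$
Then $|\dot z_i|\le1$ by (10). Finally, $y=\epsilon_j\mu_j^2$ satisfies $\dot y\le-\theta_jy+2\epsilon_j|\mu_j|\le1-y+2\sqrt y$ by (13), and this is negative for $y\ge6$. ∎

Define
$$V=\Phi+\|z\|^2,\qquad W=\|v\|^2+\|z\|^2 .$$
The next result shows that, outside the adaptation phases, the stored energy pays for the multiplier ascent and for the motion of the barrier.

**Proposition IV.2** *(Dissipation inequalities):* Along every solution,
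$$\dot V\le-\frac14W+\sum_j\theta_j\min\big\{10\,\epsilon_jq_j^2,\ (2+|c_j|)\,q_j\big\}, \tag{15}$$
$$\frac12\frac{d}{dt}\|v\|^2\le\|\nabla_x^2L(x,\nu)\|\,\|v\|^2+3W+\sum_j\epsilon_jq_j^2 . \tag{16}$$

*Proof:* From $0\preceq\mathcal L\preceq I$, $\|u\|\le\|v\|$ and the definition of $k_j$, we have $\|\delta\|\le\|z\|$ and
$$\|\dot\delta\|^2\le\|\dot z\|^2\le\big(\|z\|+\tfrac12\|v\|\big)^2\le\tfrac54W,\qquad \frac{d}{dt}\|z\|^2\le\tfrac12\|v\|^2-\tfrac12\|z\|^2 . \tag{17}$$
By (6), (11) and $\dot\epsilon_j\le0$,
$$\dot\Phi\le-\|v\|^2+\sum_j\pi_j,\qquad \pi_j=\epsilon_j\big(|a_j||\dot\mu_j|+\tfrac12a_j^2+2b_j|\dot\delta_j|\big).$$
Therefore $\dot V\le-\frac12W+\sum_j\pi_j$.

We bound $\pi_j$ in two ways. Using $|\dot\mu_j|\le q_j$ and $2b_j|\dot\delta_j|\le10b_j^2+\dot\delta_j^2/10$ gives $\pi_j\le10\epsilon_jq_j^2+\dot\delta_j^2/10$. Using $|\dot\mu_j|\le1$, $|\dot\delta_j|\le1$ and Proposition IV.1(a) gives $\pi_j\le(2+|c_j|)q_j$.

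Write $\pi_j=(1-\theta_j)\pi_j+\theta_j\pi_j$. Apply the first bound and (13) to the first summand, and either bound to the second. This yields
$$\pi_j\le\frac{\delta_j^2}{8}+\frac{\dot\delta_j^2}{10}+\theta_j\min\big\{10\epsilon_jq_j^2,\ (2+|c_j|)q_j\big\}.$$
By (17), the first two terms sum over $j$ to at most $W/4$. This proves (15).

Next, $\nu$ is locally Lipschitz in time. Differentiating $v=-\nabla_xL(x,\nu)$ gives
$$\frac12\frac{d}{dt}\|v\|^2=-v'\nabla_x^2L(x,\nu)v-\sum_j\dot c_j\big(\dot{\hat\nu}_j+\dot b_j\big).$$
At almost every time, either $\dot{\hat\nu}_j=0$ or $\dot{\hat\nu}_j=\dot c_j/\epsilon_j+\dot\mu_j+\theta_ja_j$. In the second case, $-\dot c_j\dot{\hat\nu}_j\le-\dot c_j^2/\epsilon_j+2q_j|\dot c_j|$. In both cases, $-\dot c_j\dot{\hat\nu}_j\le\epsilon_jq_j^2$.

Similarly, either $\dot b_j=0$, or $\sigma_j<1$ and
$$\dot b_j=\frac{\dot c_j}{\epsilon_j\sigma_j^2}+\frac{(2-\sigma_j)\dot\delta_j-\theta_j\delta_j}{\sigma_j}.$$
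Completing the square in $\dot c_j/\sigma_j$ gives $-\dot c_j\dot b_j\le\frac{\epsilon_j}{4}(\delta_j+2|\dot\delta_j|)^2\le\frac12\delta_j^2+2\dot\delta_j^2$. By (17), these terms sum to at most $3W$. ∎

We call a solution *confined* if $x(t)$ stays, on its interval of existence, in a compact set on which SCQ holds.

**Proposition IV.3** *(Completeness and finite dissipation):* A confined solution exists for all $t\ge0$. Along it, $\mu$ and $\nu$ are bounded,
$$\int_0^\infty\Big(W+\sum_j\epsilon_jq_j^2\Big)dt<\infty, \tag{18}$$
and $v$, $z$ and all $\epsilon_ja_j$ tend to zero.

*Proof:* *Step 1: a bound on the multipliers.* We claim that, for some constant $C_0$,
$$\|\nu\|\le C_0(1+\|v\|). \tag{19}$$
Otherwise, $\|\nu\|/(1+\|v\|)\to\infty$ along a sequence of times. Along a subsequence, $x\to\bar x$ and $\nu/\|\nu\|\to\bar\nu\in\Lambda\setminus\{0\}$. Dividing $\nabla c\,\nu=-v-\nabla f$ by $\|\nu\|$ gives $\nabla c(\bar x)\bar\nu=0$. By Proposition IV.1(b) and (d), $\nu_jc_j\ge-C$, so $\bar\nu_jc_j(\bar x)\ge0$ for all $j$. This contradicts SCQ at $\bar x$.

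*Step 2: completeness.* The function $A\ge f-\frac12\sum_j\epsilon_j\mu_j^2$ is bounded below along the solution, and hence so is $V$. Suppose the interval of existence is bounded. Then $\mu$ is bounded, and $\epsilon$ and $z$ are bounded away from zero. By (19) and Proposition IV.1(c), $q_j\le C(1+\|v\|)$. The second entry of the minimum in (15) gives
$$\dot V\le-\tfrac14\|v\|^2+C(1+\|v\|)\le C.$$
Thus every $B_j$ is bounded, and $c_j$ is bounded away from zero for $j\in\mathcal H$. The solution remains in a compact subset of the domain of the vector field, which contradicts maximality.

*Step 3: finite dissipation.* Let $\kappa_j=[\,|\mu_j|-C_0]_+$. By (19) and the monotonicity of $\operatorname{sat}$,
$$\frac{d}{dt}\kappa_j^2\le2\kappa_j\big[C_0\|v\|-\kappa_j\big]_+\le\tfrac12C_0^2\|v\|^2 . \tag{20}$$
Hence $\frac{d}{dt}(\epsilon_j\kappa_j^2)\le-\theta_j\epsilon_j\kappa_j^2+C\epsilon_j\|v\|^2$. Moreover, $q_j\le C(1+\|v\|)+\kappa_j$ and $\int_0^\infty\theta_j\epsilon_j\,dt\le1$. It follows that, for every $j$ and $t$,
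$$\int_0^t\theta_j\epsilon_jq_j^2\,ds\le C+C\int_0^t\epsilon_j\|v\|^2ds . \tag{21}$$

Fix $\alpha>0$. Each $\epsilon_j$ is nonincreasing, so there are two cases.

- If $\epsilon_j\to0$, then (21) is at most $C_\alpha+\alpha\int_0^t\|v\|^2ds$, with $C_\alpha$ independent of $t$.
- If $\epsilon_j$ has a positive limit, then $\int_0^\infty\theta_j\,dt=\log(\epsilon_j(0)/\epsilon_j(\infty))<\infty$, and $\mu_j$ is bounded by Proposition IV.1(d). Therefore $\theta_j(2+|c_j|)q_j\le C\theta_j(1+\|v\|)\le C_\alpha\theta_j+\alpha\|v\|^2$.

Integrate (15), using the first entry of the minimum in the first case and the second entry in the second case. Since $V$ is bounded below, taking $\alpha$ small gives $\int_0^\infty W\,dt<\infty$. Now (20) shows that $\mu$ is bounded, and (13) and (21) give (18).

*Step 4: limits.* Let $y=\|v\|^2$. By (19), $\|\nabla_x^2L(x,\nu)\|\le C(1+y)$. Then (16) gives
$$\frac{d}{dt}\log(1+y)\le CW+2\sum_j\epsilon_jq_j^2 .$$
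The right-hand side is integrable, so $\log(1+y)$ has a limit. This limit is zero because $y$ is integrable. Hence $v\to0$, and $\nu$ is bounded by (19).

The function $\epsilon_ja_j$ equals $c_j$ or $\max\{c_j,-\epsilon_j\mu_j\}$, so it is Lipschitz on $[0,\infty)$. The same is true of $z$. Both are square integrable by (18), and therefore tend to zero. ∎

## V. Distributed Tracking of the Multiplier Function

Proposition IV.3 allows some weights to vanish. Here we exclude this under LICQ. Where $N(x)\succ0$, let
$$\tilde\mu=\mu-\lambda(x),\qquad\tilde\nu=\nu-\lambda(x),\qquad Z=\mathbf 1'z .$$
For $j\in\mathcal I$, Proposition IV.1(a) and (b) give $0\le c_j^2\nu_j\le\hat\nu_j(\epsilon_ja_j)^2+|c_j|\delta_j^2$. By (8), for $x$ in a compact set on which $N\succ0$,
$$\|\tilde\nu\|\le C\Big(\|v\|+\|z\|+\|\nu\|\sum_j(\epsilon_ja_j)^2\Big), \tag{22}$$
where $C$ depends only on that set and the problem data.

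### A. Domination of the residuals by the storage

**Proposition V.1** *(Tracking uniformly in the weights):* Let $\mathcal U$ be a compact set on which $N\succ0$. There are $\rho\in(0,1]$ and $\Gamma>0$, independent of the solution, with the following property. If $x\in\mathcal U$ and $\|\tilde\mu\|+\|v\|+\|q\|\le\rho$ on $[t_0,t_1)$, then on that interval
$$\|\tilde\mu\|+\|v\|+\|q\|\le\Gamma Y,\qquad Y(t):=Z(t)+\big(\|\tilde\mu(t_0)\|+\|v(t_0)\|\big)e^{-(t-t_0)/2}. \tag{23}$$

*Proof:* All constants in this proof depend only on $\mathcal U$ and the problem data. On the interval, $\|\nu\|\le\|\lambda(x)\|+1\le C$. Also $\dot\mu=\nu-\mu$ and $u_i=\|v_i\|$, because $\rho\le1$. Proposition IV.1(c) and (22) give
$$\|q\|\le\|\tilde\nu\|+\|\tilde\mu\|+2\|z\|,\qquad \|\tilde\nu\|\le C(\|v\|+\|z\|)+C\rho\|q\| .$$
Choose $\rho$ such that $C\rho\le1/5$. Then
$$\|\tilde\nu\|\le C(\|v\|+\|z\|)+\tfrac14\|\tilde\mu\|,\qquad \|q\|\le C(\|\tilde\mu\|+\|v\|+\|z\|). \tag{24}$$

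Since $\dot{\tilde\mu}=\tilde\nu-\tilde\mu-\nabla\lambda(x)'v$ and $\|z\|\le Y$, there is a constant $C_1$ with
$$\frac{d}{dt}\|\tilde\mu\|\le-\tfrac34\|\tilde\mu\|+C_1(\|v\|+Y).$$
On the other hand, $\mathbf 1'\mathcal L=0$ gives
$$2\dot Y=-Y+\sum_i\|v_i\|\ge-Y+\|v\| . \tag{25}$$
With $M=\max\{1,4C_1\}$, these two inequalities imply
$$\frac{d}{dt}\big(\|\tilde\mu\|-MY\big)\le-\tfrac34\big(\|\tilde\mu\|-MY\big).$$
The quantity in parentheses is nonpositive at $t_0$, so $\|\tilde\mu\|\le MY$ throughout.

By (24), $\|q\|\le C(\|v\|+Y)$. Then (16) gives $\frac{d}{dt}\|v\|^2\le C(\|v\|^2+Y^2)$. By (25), the ratio $r=\|v\|^2/Y^2$ satisfies
$$\dot r\le C(r+1)+r-r^{3/2},\qquad r(t_0)\le1 .$$
Thus $r$ is bounded by a constant depending only on $C$, and (23) follows. ∎

### B. Boundedness of the gains

The bound (23) involves the total storage, whereas each constraint sees only the storage of one agent. Diffusion makes the two comparable.

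**Proposition V.2** *(Bounded gains):* Consider a confined solution, and assume that LICQ holds at every limit point of $x(t)$. Then $\tilde\mu\to0$, and
$$\|v(t)\|+\|q(t)\|\le C\min_j\delta_j(t)\qquad\text{for all } t\ge0 . \tag{26}$$
Moreover, every $\epsilon_j$ has a positive limit, and every $K_j$ is bounded.

*Proof:* The limit points are feasible by Propositions IV.1(a) and IV.3. Hence $N\succ0$ on a compact neighborhood $\mathcal U$ of the limit set, and $x(t)$ eventually stays in $\mathcal U$. By (22) and Proposition IV.3, $\tilde\nu\to0$. Next,
$$\dot{\tilde\mu}_j=\operatorname{sat}(\tilde\nu_j-\tilde\mu_j)-\nabla\lambda_j(x)'v .$$
Given $\alpha\in(0,1)$, we eventually have $|\tilde\nu_j|\le\alpha$ and $|\nabla\lambda_j'v|\le\alpha/2$. From then on, $|\tilde\mu_j|$ decreases at rate at least $\alpha/2$ whenever $|\tilde\mu_j|\ge2\alpha$. Therefore $\tilde\mu\to0$, and $q\to0$ by Proposition IV.1(c).

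Proposition V.1 now applies on some interval $[t_0,\infty)$. Since $2\dot Z\ge-Z$, we have $Z(t)\ge Z(t_0)e^{-(t-t_0)/2}$ with $Z(t_0)>0$. Thus $Y\le CZ$, and
$$\|v\|+\|q\|\le CZ\qquad\text{on }[t_0,\infty).$$
In particular $\dot Z\le CZ$, so $Z(t)\le CZ(t-1)$ for $t\ge t_0+1$.

Let $\omega_0>0$ be the smallest entry of $e^{-(I+\mathcal L)/2}$. By (14), for every $i$ and $t\ge t_0+1$,
$$z_i(t)\ge\omega_0Z(t-1)\ge Z(t)/C .$$
This proves (26) for $t\ge t_0+1$. On $[0,t_0+1]$, it holds by continuity and the positivity of $z$.

By (26) and the boundedness of $\mu$, there is $\bar\chi$ with $\chi_j\le\bar\chi$ at all times. Since $\theta_j=0$ when $\epsilon_j\le1/\bar\chi$, we get $\epsilon_j\ge\min\{\epsilon_j(0),1/\bar\chi\}$. Finally, $b_j/\delta_j\le C$ by (26), and (12) bounds $K_j$. ∎

## VI. Distributed Optimization via Self-Tuned Dynamics

We can now state the main result. It places no condition on the initial weights, the initial multipliers or the relative speed of the equations in (10), beyond starting in $\mathcal X$.

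**Theorem VI.1** *(Anytime convergence without tuning):* Assume that $\mathcal S$ is compact and that SCQ holds on $\mathcal S$. Every solution of (10) has the following properties.

(a) *(Feasibility):* It exists for all $t\ge0$, and $c_j(x(t))<0$ for all $j\in\mathcal H$ and $t\ge0$.

(b) *(Convergence):* The signals $\mu$ and $\nu$ are bounded, $\mathcal R(x(t),\nu(t))\to0$, and
$$\min_{0\le s\le t}\mathcal R(x(s),\nu(s))=o(t^{-1/2}).$$
Every limit point of $x(t)$ is a KKT point of (1).

(c) *(Bounded gains):* If LICQ holds at the limit points of $x(t)$, then the weights $\epsilon_j$ have positive limits, the gains $K_j$ are bounded, $\mu-\lambda(x)\to0$, and $f(x(t))$ converges.

(d) *(Analytic data):* If, in addition to the hypothesis of (c), $f$, $g$ and $h$ are real analytic, then $(x,\mu)$ has finite length. Moreover, $(x,\nu)$ converges to a KKT pair at rate $O(t^{-\varsigma})$ for some $\varsigma>0$.

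(e) *(Exponential rate):* If one limit point $x^*$ satisfies LICQ and SOSC, with multiplier $\nu^*$, then the conclusions of (c) hold and, for some $\varsigma>0$,
$$\|x(t)-x^*\|+\|\mu(t)-\nu^*\|+\|\nu(t)-\nu^*\|\le Ce^{-\varsigma t}.$$

Without any assumption on $\mathcal S$, the same statements hold for every confined solution.

*Proof:* Under the assumption on $\mathcal S$, every solution is confined, so it suffices to treat confined solutions. Part (a) is contained in Proposition IV.3.

*Part (b).* Proposition IV.1(a)–(c) and the boundedness of $\nu$ give
$$\mathcal R(x,\nu)\le C\Big(\|v\|+\|z\|+\sum_j\epsilon_j|a_j|\Big).$$
By Proposition IV.3, $\mathcal R$ tends to zero and is square integrable. The rate follows from $\frac t2\min_{s\le t}\mathcal R^2\le\int_{t/2}^t\mathcal R^2ds\to0$. Since $\nu$ is bounded and lies in $\Lambda$, limit points of $x(t)$ are KKT points.

*Part (c).* By Proposition V.2, only the convergence of $f(x(t))$ remains. Let $\Theta=\sum_j\theta_j\epsilon_j$, which is integrable. By (15) and (26), there is a constant $C_2$ with
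$$\dot V\le-\tfrac14W+C_2\Theta\|z\|^2 .$$
Put $\omega(t)=C_2\int_t^\infty\Theta\,ds$, so that $\omega\to0$. Once $\omega\le1/4$, (17) gives
$$\frac{d}{dt}\big(V+\omega\|z\|^2\big)\le-\tfrac14W+\tfrac{\omega}{2}\|v\|^2\le-\tfrac18W<0 . \tag{27}$$
Thus $V+\omega\|z\|^2$ eventually decreases strictly to a finite limit $f^*$. Since $q\to0$ and $z\to0$, (5) and (11) show that $A$ and $f(x)$ also tend to $f^*$.

*Rates.* We first derive a consequence common to (d) and (e). In the setting of (c), suppose that for some $\vartheta\in[1/2,1)$ and all large $t$,
$$|A(x,\mu,\epsilon)-f^*|^\vartheta\le C\|z\| . \tag{28}$$
Let $U=V+\omega\|z\|^2-f^*$, which is positive for large $t$. By (11) and (26), $U\le|A-f^*|+C\|z\|^2$. Hence $U^\vartheta\le C\|z\|$ for large $t$, and (27) gives
$$\dot U\le-U^{2\vartheta}/C,\qquad \|z\|\le-C\frac{d}{dt}U^{1-\vartheta}.$$
By the first inequality, $U$ decays exponentially if $\vartheta=1/2$, and $U=O(t^{-1/(2\vartheta-1)})$ otherwise. By the second, $\int_t^\infty\|z\|\,ds\le CU(t)^{1-\vartheta}$.

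Now (26) gives $\|\dot x\|+\|\dot\mu\|\le C\|z\|$, so $(x,\mu)$ has finite length. Also $\|\nu-\mu\|\le CZ$, and $Z(t)\le e^{1/2}\int_t^{t+1}Z\,ds$ because $2\dot Z\ge-Z$. Therefore $(x,\mu,\nu)$ converges at rate $O(U^{1-\vartheta})$, and $\mu$ and $\nu$ have the same limit. It remains to verify (28).

*Part (d).* By (6), $\nabla_xA=-v-\nabla c\,b$. Hence (6) and (26) bound the gradient of $A$ in all of $(x,\mu,\epsilon)$ by $C\|z\|$. The limit set of $(x,\mu,\epsilon)$ is compact, lies in $\{\epsilon>0\}$, and consists of critical points of $A$ with value $f^*$.

The function $A$ is subanalytic near this set, since it agrees with an analytic function on each of the finitely many regions determined by the signs of $\epsilon_j\mu_j+c_j(x)$. Cover the limit set by finitely many neighborhoods from Proposition II.2 and take the largest exponent. This gives (28).

*Part (e).* A KKT point $x$ near $x^*$ has multiplier $\lambda(x)$, which is near $\nu^*$. By (3), $x=x^*$. The limit set of $x(t)$ is connected and consists of KKT points, so it equals $\{x^*\}$. Thus (c) applies, $f^*=f(x^*)$, and $\mu$ and $\hat\nu$ tend to $\nu^*$.

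By Proposition IV.1(a), $|c_j|\le q_j$ for $j\in\mathcal J$, and $|\min\{\hat\nu_j,-c_j\}|\le q_j$ for $j\in\mathcal I$. Applying (3) at $(x,\hat\nu)$ and using (26) gives, for large $t$,
$$\|x-x^*\|+\|\mu-\nu^*\|\le C(\|v\|+\|q\|)\le C\|z\| .$$
For every $\epsilon$, the pair $(x^*,\nu^*)$ is a critical point of $A(\cdot,\cdot,\epsilon)$ with value $f^*$, because $a=0$ there. The gradient of this function is Lipschitz near $(x^*,\nu^*)$, uniformly over weights that are bounded away from zero and at most one. Hence $|A-f^*|\le C\|z\|^2$, which is (28) with $\vartheta=1/2$. ∎

For a problem with only inequalities, one may take $\mathcal H=\mathcal I$. Parts (a) and (b) then need only a compact feasible set that satisfies the Mangasarian–Fromovitz condition. The regularity assumptions of [1] are LICQ and the extended Mangasarian–Fromovitz condition on a compact set $\mathcal D$. Under them, parts (a)–(c) apply to every solution that stays in $\mathcal D$, and this is automatic if $\mathcal S\subset\mathcal D$.

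Theorem VI.1 does not say which KKT point is reached. The next result, proved in the appendix, gives the stability of minimizers, again with no timescale condition. It uses a threshold on the initial weights. Such a threshold is also implicit in [1], since a minimizer of (1) need not minimize the penalty function when the weight is large.

**Proposition VI.2** *(Stability of strict local minimizers):* Let $x^*$ be a strict local minimizer of (1) that satisfies LICQ. Put $\nu^*=\lambda(x^*)$ and
$$\Delta=\|x-x^*\|+\|\mu-\nu^*\|+\|q\|+\|z\| .$$
There is $\bar\epsilon>0$ such that, for each $\alpha>0$, there is $\beta>0$ with the following property. Every solution with $\max_j\epsilon_j(0)\le\bar\epsilon$ and $\Delta(0)\le\beta$ exists for all $t\ge0$ and satisfies $\Delta(t)\le\alpha$. If $x^*$ is an isolated KKT point, then $\beta$ can be chosen so that also $\Delta(t)\to0$.

**Remark 4** *(Aggregate constraints):* Constraints $\sum_i\psi_{ik}(x_i)\le0$ (or $=0$) involving all agents can be treated by the standard lifting, cf. [8], [9]. Give agent $i$ a variable $y_{ik}$ and impose $\psi_{ik}(x_i)+(\mathcal Ly_k)_i\le0$ (or $=0$) for each $i$. Stationarity in $y_k$ forces the $n$ associated multipliers to be equal. Summing over $i$ then shows that the lifted problem inherits SCQ and LICQ, and that its KKT points project to KKT points.

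Make the lifted inequalities hard, and give the lifted equalities a tolerance. If $x$ is bounded, the entries of $\mathcal Ly_k$ are bounded above and sum to zero, while $\mathbf 1'y_k$ is conserved by (10). Thus $y_k$ is bounded. If $\mathcal S$ is compact and the problem with the aggregate constraints satisfies SCQ on it, solutions are therefore confined, and Theorem VI.1(a)–(d) apply. Part (e) does not, because $y_k$ is not unique. •

## VII. Conclusions

We have shown that distributed optimization with smooth exact penalty functions needs neither a global penalty threshold nor a timescale separation in order to converge. It can also be made anytime feasible while keeping the gains bounded, with an exponential rate under LICQ and second-order sufficiency.

Some limitations remain. Equality constraints are kept within a prescribed tolerance during the transient, and hold exactly only in the limit. The limit is a KKT point that need not be a minimizer. The rates and gain bounds depend on the problem, the graph and the initial condition. The bound on the gains concerns the primal flow, while the ratio $q_j/\delta_j$ in the weight update is bounded but becomes sensitive to errors as the storage vanishes. Discretization, robustness to noise and numerical evaluation are left for future work.

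## Appendix

*Proof of Proposition VI.2.* Let $f^*=f(x^*)$. Choose a closed ball $\mathcal U$ centered at $x^*$ on which $N\succ0$ and SCQ holds, and in which $x^*$ is the only feasible point with cost at most $f^*$. The constants below do not depend on the solution, on $\bar\epsilon\le1$ or on $\beta\le1$.

For small $\Delta$, we have $\|v\|+\|\tilde\mu\|\le C\Delta$. Fix $\alpha_0>0$ so small that $\Delta\le\alpha_0$ implies the hypotheses of Proposition V.1 and also $\hat\nu_j=0$ for each constraint that is inactive at $x^*$. As long as $\Delta\le\alpha_0$, (23) gives
$$\|\tilde\mu\|+\|v\|+\|q\|\le C\big(\|z\|+\beta e^{-t/2}\big). \tag{29}$$

We next bound $A$ from below. Let $y_j=\epsilon_ja_j$, so that $\|y\|\le\bar\epsilon\|q\|$. By LICQ and the implicit function theorem, after decreasing $\alpha_0$, there is $\hat x\in\mathcal U$ with
$$\|\hat x-x\|\le C\|y\|,\qquad c_j(\hat x)=c_j(x)-y_j\ \text{ whenever } c_j(x^*)=0,$$
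and with the other constraints strict at $\hat x$. By (4) and Proposition IV.1(a), $\hat x$ is feasible and $\hat\nu_jc_j(\hat x)=0$ for all $j$. Thus $L(\hat x,\hat\nu)=f(\hat x)$.

By (5) and Proposition IV.1(a), $A=L(x,\hat\nu)-\frac12\sum_j\epsilon_ja_j^2$. Since $\|\nabla_xL(x,\hat\nu)\|\le\|v\|+C\|q\|$, Taylor's theorem gives
$$A\ge f(\hat x)-C\bar\epsilon\,(\|v\|+\|q\|)^2 . \tag{30}$$
Also, (15) gives $\dot V\le-\frac14\|z\|^2+10\bar\epsilon\|q\|^2$. By (29) and (30), we can fix $\bar\epsilon$ so small that
$$\dot V\le\beta^2e^{-t},\qquad V\ge f(\hat x)+\tfrac12\|z\|^2-\beta^2 .$$
Since $V(0)\le f^*+C\beta$, it follows that
$$f(\hat x)-f^*+\tfrac12\|z\|^2\le C\beta .$$

By compactness and the choice of $\mathcal U$, we get $\|\hat x-x^*\|+\|z\|\le\gamma(\beta)$ for a function $\gamma$ with $\gamma(\beta)\to0$ as $\beta\to0$. Combine this with (29), $\|x-\hat x\|\le C\|q\|$ and $\|\mu-\nu^*\|\le\|\tilde\mu\|+C\|x-x^*\|$. The result is
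$$\Delta\le C(\gamma(\beta)+\beta).$$
For small $\beta$, this bound is below $\min\{\alpha,\alpha_0\}$. By continuity, $\Delta$ never reaches that value. The solution is therefore confined to $\mathcal U$, and it is complete by Proposition IV.3.

If $x^*$ is an isolated KKT point, decrease $\alpha$ so that no other KKT point lies within distance $\alpha$ of it. Theorem VI.1(b) gives $x(t)\to x^*$, and Propositions IV.3 and V.2 give $\Delta(t)\to0$. ∎
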